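# The VC Dimension of Elastic-Product Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the VC dimension of Jain's elastic-product classifiers for time series. For length $d\ge 7$ and elasticity $e\ge 2$, it is
$$\Theta\big(de\,(\log(de)+\log^2\min\{d,e\})\big).$$
In particular, an $n\times n$ weight matrix can store order $\log^2 n$ labels per weight, although each weight occurs at only one lattice point. A max-linear classifier with equally many weights stores only order $\log n$. The upper bound remains valid under all window constraints, including the Sakoe–Chiba band. It fails for the general path constraints admitted in the theory of warped-linear models: forbidding suitable warping paths raises the VC dimension from order $n^2\log^2 n$ to at least order $n^{5/2}$.

## 1 Introduction

A linear classifier with $d$ weights has VC dimension $d$. Its number of weights therefore tells us how many examples are needed to train it. For nonlinear models, these two quantities can have different orders of magnitude.

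Elastic-product classifiers [11, 12] carry linear classifiers over to dynamic time warping (DTW). They align a time series of length $d$ with a $d\times e$ weight matrix and threshold the best score. Jain [12] proved that they represent exactly the polyhedral classifiers when the elasticity $e$ and the admissible warping paths may be chosen freely. He also proposed the elasticity as a means of controlling the VC dimension, without giving a bound.

The polyhedral representation does not settle this question, because it can have exponentially many components that share weights. For $d=e=n$, counting components bounds the VC dimension by $O(n^3)$, whereas the model has only $n^2$ weights.

This article establishes how good a distribution-free guarantee for these classifiers can be. There are three contributions.

*Lower bound.* Theorem 3.1 constructs shattered sets of size $\Omega(de(\log(de)+\log^2\min\{d,e\}))$ without any warping constraint. For $2\le e\le d$, this exceeds the VC dimension of max-linear classifiers with equally many weights by a factor $\Omega(\sqrt{\log d})$.

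*Matching upper bound.* The same theorem shows that the construction is optimal up to an absolute constant, for every ratio of length to elasticity. The upper bound covers window constraints and the two-discriminant rule recommended in [12].

*Warping constraints.* Theorem 3.3 shows that removing warping paths can increase the VC dimension by a polynomial factor. Thus the upper bound cannot be extended to all constraints allowed in [12].

Section 2 fixes the model. Section 3 states the results and explains the constructions, and Section 4 lists what remains open. The appendix contains the proofs.

### Related Work

**Elastic-Product Functions.** The model was introduced in [11] and extended in [12]. We are not aware of an earlier analysis of its VC dimension. Standard counting of sign patterns [10] gives $O(de\log|\mathcal Q|)$ for a set $\mathcal Q$ of at least two admissible paths. Brüning, Cheng, Driemel, and Huang [4] apply this method to DTW balls. In that class, each parameter occurs along an entire line of the lattice.

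**Polyhedral Classifiers.** Unions of $k\ge2$ half-spaces in $\mathbb R^n$ have VC dimension $O(nk\log k)$ [3]. Csikós, Mustafa, and Kupavskii [6] proved a matching lower bound for $n\ge4$. We use their theorem for the term $de\log(de)$. The squared logarithm requires a different construction.

**Parametric Shortest Paths.** If edge weights depend linearly on one parameter, the shortest path can change $n^{\Theta(\log n)}$ times. The upper bound is a halving argument due to Gusfield (see [9]). The lower bound is due to Carstensen [5], was simplified by Mulmuley and Shah [13], and was made planar by Gajjar and Radhakrishnan [9]. We borrow their idea of joining recursive copies by a planar link with quadratic cost. Their constructions repeat one parameter on polynomially many edges. Here every repetition would use up a weight, and the main difficulty is to avoid this loss.

**Compression and Coding.** We use three further known ideas: compression of multiclass linear predictors through a minimum-norm solution [7], codes with disjoint recovery sets [8], and the extraction of labels from the digits of real weights [2].

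## 2 Elastic-Product Classifiers

This section recalls the model of [12] and defines the quantity to be estimated.

### 2.1 Elastic Products

Let $[n]=\{1,\dots,n\}$. A *warping path* in the lattice $[d]\times[e]$ leads from $(1,1)$ to $(d,e)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. The set of these paths is $\mathcal P_{d,e}$. The first coordinate of a lattice point is its row and the second is its column.

Inputs come from the augmented space $\mathcal X=\{1\}\times\mathbb R^{d-1}$. For $W\in\mathbb R^{d\times e}$, the score of $x\in\mathcal X$ along $p$ is
$$W\otimes_p x=\sum_{(i,j)\in p}w_{ij}x_i=\langle W,X_p\rangle .$$
Here $X_p$ has entry $x_i$ at every $(i,j)\in p$ and zeros elsewhere. Given a nonempty set $\mathcal Q\subseteq\mathcal P_{d,e}$, the *elastic product* in $\mathcal Q$ is
$$W\otimes x=\max\{W\otimes_p x: p\in\mathcal Q\}.$$
We call $\mathcal Q$ a *window constraint* if it consists of all warping paths that stay inside some set of lattice points. Examples are $\mathcal P_{d,e}$ itself, the Sakoe–Chiba band, and the Itakura parallelogram.

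### 2.2 VC Dimension

The classifier with weights $W$ labels $x$ positive if $W\otimes x>0$. The *two-discriminant* classifier with weights $W,W'$ labels $x$ positive if $W\otimes x>W'\otimes x$. Taking $W'=0$ recovers the first rule.

A finite set of inputs is *shattered* if each of its labelings is produced by some choice of weights. We write $\operatorname{vc}(\mathcal Q)$ for the largest size of a set shattered by the first rule, with $\mathcal Q$ held fixed. For the unconstrained model we write $\operatorname{vc}(d,e)=\operatorname{vc}(\mathcal P_{d,e})$.

Logarithms are binary, and all constants in asymptotic notation are absolute.

## 3 The Capacity of Elastic-Product Classifiers

This section presents the tight bound and then examines its dependence on the admissible paths and on the precision of the inputs.

### 3.1 A Tight Bound

**Theorem 3.1.** *For all $d\ge7$ and $e\ge2$,*
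$$\operatorname{vc}(d,e)=\Theta\big(de\,(\log(de)+\log^2\min\{d,e\})\big).$$
*The upper bound holds for every window constraint, with one or two discriminants.*

Agnostic learning of a class of VC dimension $v$, with excess error $\varepsilon$ and failure probability $\delta$, has sample complexity $\Theta((v+\log(1/\delta))/\varepsilon^2)$ [1]. Theorem 3.1 thus determines the sample complexity of the unconstrained model. The lower bound applies to every learning algorithm.

A max-linear classifier $x\mapsto\max_{j\in[e]}w_j^{\mathsf T}x$ also has $de$ weights and is evaluated in time $O(de)$. Its VC dimension is $\Theta(de\log e)$ by [3, 6]. Division gives the following comparison.

**Corollary 3.2.** *Let $d\ge7$ and $2\le e\le d$. The ratio of $\operatorname{vc}(d,e)$ to the VC dimension of max-linear classifiers with $e$ components is*
$$\Theta\Big(\frac{\log d}{\log e}+\log e\Big)=\Omega\big(\sqrt{\log d}\big).$$

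We briefly describe the source of the squared logarithm. Suppose that two consecutive parts of the lattice supply the numbers $-n+u$ and $n+v$, where $n$ is an integer digit and $u,v$ are small. A link between the parts makes the optimal path shift by $n$ columns, which reveals the digit. The digit then cancels, leaving $\alpha u+v$ for a factor $\alpha$ chosen by the input. Two choices of $\alpha$ give two independent numbers. Hence two real parameters yield one digit *and* two new real parameters. This step can be repeated at logarithmically many levels, with digits of logarithmically many bits.

The upper bound cuts each optimal path into at most three simpler pieces. After each round of cuts, it keeps only $de$ pieces that determine all the others.

### 3.2 Warping Constraints

The upper bound uses the fact that a piece of an admissible path can be replaced by any other piece inside the window with the same endpoints. General constraints lack this property, and the bound then fails.

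**Theorem 3.3.** *For every sufficiently large $n$ there is a set $\mathcal Q\subseteq\mathcal P_{n,n}$ with $\operatorname{vc}(\mathcal Q)=\Omega(n^{5/2})$.*

The set $\mathcal Q$ is fixed before the labels are chosen. All information about the labels is carried by the $n^2$ weights.

### 3.3 Input Precision

The construction behind the squared logarithm uses inputs of very different magnitudes. The next result shows that high precision is necessary.

**Proposition 3.4.** *Let $d,e\ge2$ and $B\ge1$, and let $\mathcal Q\subseteq\mathcal P_{d,e}$ be nonempty. Every shattered set of inputs with integer entries in $[-B,B]$ has size $O(de\log(deB))$.*

For $d=e=n$, integer inputs that attain the order in Theorem 3.1 therefore need entries of $\Omega(\log^2 n)$ bits.

## 4 Conclusion

The VC dimension of elastic-product classifiers has order $de(\log(de)+\log^2\min\{d,e\})$. For $2\le e\le d$, warping increases the capacity beyond that of a max-linear model of equal size, and general path constraints can increase it much further. These are asymptotic worst-case statements, and we have not optimized the constants. Two questions remain open. The largest value of $\operatorname{vc}(\mathcal Q)$ in the $n\times n$ lattice is only located between the orders $n^{5/2}$ and $n^3$. Moreover, our lower bounds do not cover warped-product classifiers, which correspond to weight matrices with identical rows.

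## A Proofs

### A.1 Notations and Known Results

We put $P=de$ and $\binom N{\le n}=\sum_{i\le n}\binom Ni$. The $l$-th binary digit of an integer $r\ge0$ is $\operatorname{bit}_l(r)$. The symbol $\mathbb I\{\cdot\}$ denotes an indicator.

**Fact A.1** (see [1]). *For $N\ge n$, homogeneous open half-spaces of $\mathbb R^n$ induce at most $\binom N{\le n}\le(3N/n)^n$ labelings of $N$ vectors.*

**Fact A.2** ([6], Theorem 1 in dimension four). *For every $k\ge2$ there is a set $\mathcal Y_k\subseteq\mathbb R^4$ of size $\Omega(k\log k)$ that is shattered by the rules $\max_{h\in[k]}a_h^{\mathsf T}(1,y)>0$, where $a_1,\dots,a_k\in\mathbb R^5$.*

We also need a standard code. Let $q\ge2$ be a power of two. The *encoding* of real numbers $(\lambda_\pi)_{\pi\in\mathbb F_q^2}$ is the vector in $\mathbb R^{2q^2}$ that lists these numbers and their sums over the $q^2$ non-vertical lines of $\mathbb F_q^2$.

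**Lemma A.3.** *For every $\pi$ there are $q$ pairwise disjoint sets of coordinates of the encoding, called recovery sets, each of which yields $\lambda_\pi$ as a signed sum. The sets and signs do not depend on the encoded numbers.*

*Proof.* For each of the $q$ non-vertical lines through $\pi$, take the sum over the line and subtract the numbers at its other points. Two such lines meet only in $\pi$. ∎

### A.2 Proof of the Upper Bound in Theorem 3.1

We assume $2\le e\le d$. The argument uses only that a score is a sum, over the points of a path, of linear functions of $W$. The case $d<e$ therefore follows by exchanging rows and columns.

Fix a window. Suppose that two-discriminant classifiers shatter $x^1,\dots,x^N$, where $N\ge2P$. Choose a pair of matrices for each labeling, and let $\mathcal W$ be the finite set of all chosen matrices.

A *task* is a triple $\omega=(k,u,v)$, where $k\in[N]$ and some path with the permitted steps leads from $u$ to $v$ inside the window. We allow $u=v$. For a path $p$ of this task, put
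$$s_k(W,p)=\sum_{(i,j)\in p}\big(w_{ij}x_i^k+\eta\,2^{ie+j}\big).$$
Different paths receive different perturbations. For sufficiently small $\eta>0$, every task thus has a unique best path $p_W(\omega)$ for every $W\in\mathcal W$, and this path is also optimal for $\eta=0$. By finiteness, there is a $\gamma>0$ such that each best path beats its competitors by at least $\gamma$.

Let $a,b\ge0$ be the least integers with
$$v_1-u_1<e^a,\qquad v_2-u_2<2^b,$$
where $e$ is the elasticity. We call $a+b$ the *rank* of the task. Let $F_h(n)$ be the largest number of distinct restrictions $p_W|_{\mathcal S}$ with $W\in\mathcal W$, taken over all sets $\mathcal S$ of at most $n$ tasks of rank at most $h$.

**Lemma A.4.** $F_h(n)\le\binom n{\le P}F_h(P)$.

*Proof.* Fix $\mathcal S$ and $W\in\mathcal W$. Let $\mathcal C(\mathcal S)$ be the polyhedron of all $V\in\mathbb R^{d\times e}$ satisfying
$$s_k(V,p_W(\omega))\ge s_k(V,p)+\gamma$$
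for every $\omega=(k,u,v)\in\mathcal S$ and every other path $p$ of $\omega$. This polyhedron contains $W$, so it has a unique point $V^*$ of least Frobenius norm.

By the Karush–Kuhn–Tucker conditions, $V^*$ is a nonnegative combination of gradients of active constraints. By Carathéodory's theorem for cones, at most $P$ gradients suffice. Let $\mathcal S'\subseteq\mathcal S$ consist of their tasks. The same conditions show that $V^*$ is the point of least norm in $\mathcal C(\mathcal S')$.

Consequently, $\mathcal S'$ and $p_W|_{\mathcal S'}$ determine $V^*$. In turn, $V^*$ determines $p_W|_{\mathcal S}$, because these are the unique best paths under $V^*$. Counting the choices of $\mathcal S'$ and $p_W|_{\mathcal S'}$ proves the claim. ∎

**Lemma A.5.** *For $h\ge1$ we have $F_h(P)\le e^{5P}F_{h-1}(3P)$.*

*Proof.* Consider a task of rank $a+b\le h$. If $a=0$ or $b=0$, it has only one path and can be ignored. Otherwise, divide its rows into at most $e$ consecutive bands of at most $e^{a-1}$ rows each.

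By minimality of $b$, the best path has a first point in column $u_2+2^{b-1}$. Select the band that contains this point. Cut the path into the parts above, inside, and below this band, omitting empty parts. The middle part occupies at most $e^{a-1}$ rows. Each of the other parts occupies at most $2^{b-1}$ columns. Hence every part is a path of a task of rank at most $h-1$. It is the best path of that task, since a better one could be substituted into the whole path.

The new tasks are specified by the band and at most four column indices, which gives at most $e^5$ possibilities. For $P$ original tasks there are at most $e^{5P}$ specifications. For each of them, the best paths of at most $3P$ new tasks determine the original best paths. ∎

The two lemmas give
$$F_h(P)\le(8e^5)^PF_{h-1}(P)\le e^{8P}F_{h-1}(P),\qquad F_0(P)=1.$$
The tasks $(k,(1,1),(d,e))$ have rank at most $h=\lceil\log d/\log e\rceil+\lceil\log e\rceil$. For this $h$,
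$$\log F_h(P)\le8Ph\log e=O\big(P(\log d+\log^2e)\big).$$
Once the best paths of both discriminants are fixed, the labels are determined by the signs of $N$ fixed linear functions of $(W,W')$. Fact A.1 and Lemma A.4 yield
$$2^N\le F_h(N)^2\binom N{\le2P}\le(3N/P)^{4P}F_h(P)^2 .$$
Thus $N/P\le4\log(3N/P)+O(\log d+\log^2e)$, which implies the upper bound. ∎

### A.3 Programs on the Lattice

This section reduces the lower bound to the construction of simple programs. The input time series will specify a program, and the weight matrix will serve as its memory. Throughout Sections A.3–A.5, all warping paths are admissible.

**Lemma A.6.** *Let $n_1,\dots,n_S\ge1$ and $d\ge1+\sum_s(n_s+1)$. One can assign an input $x(c)\in\mathcal X$ to every real array $c=(c_{sl})_{s\in[S],\,l\in[n_s]}$ so that the following holds. For all functions $f_{sl}:[e]\to\mathbb R$ and every finite set of arrays, there is a matrix $W$ with*
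$$W\otimes x(c)=\max_{t_1\le\dots\le t_S}\ \sum_{s=1}^S\sum_{l=1}^{n_s}c_{sl}f_{sl}(t_s)$$
*for all arrays $c$ in that set.*

We call $s$ a *stage* and $f_{s1},\dots,f_{sn_s}$ its *list*.

*Proof.* Give stage $s$ a block of $n_s$ consecutive rows. Its $l$-th row has weights $f_{sl}(1),\dots,f_{sl}(e)$ and input $c_{sl}$. Place the blocks in order, with at least one further row before, between, and after them. These further rows are *separators*. They have input $1$ and all weights equal to $M$. Finally, subtract $MC$ from $w_{11}$, where $C=d+e-1-\sum_sn_s$.

A warping path has at most $d+e-1$ points and meets every row. It therefore has at most $C$ points in separators. Equality holds exactly when it has no diagonal step and meets every other row once. Such a path crosses block $s$ in a single column $t_s$ and has the displayed sum as its score. Every nondecreasing sequence $(t_s)$ arises in this way. All remaining paths receive at most $-M$ from the separators, so they are not optimal when $M$ is large. ∎

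A *program* of width $E$ is a sequence of instructions for a token. The token has a position $z\in\{0,\dots,E-1\}$ and starts at $0$. There are two kinds of instructions.

1. A *move* $(a,b)$ lets the token either stay and earn $a(z)$, or advance to $z+1<E$ and earn $b(z)$. The functions $a,b$ are arbitrary and may take the value $-\infty$. In particular, a move can force the token to stay or to advance, depending on its position.
2. A *read* of memory cell $i\in[D]$ has a coefficient $\xi\in\mathbb R$ and leaves the token in place. Cells must be read in strictly increasing order, so no cell is read twice.

We distinguish three types of reads. In a point read, the position $\sigma$ is part of the instruction.

| Type | Content of cell $i$ | Earnings |
|---|---|---|
| table | a real function $w_i$ of the position | $\xi\,w_i(z)$ |
| point | a real number $\theta_i$ | $\xi\,\theta_i\,\mathbb I\{z=\sigma\}$ |
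| product | a real number $\lambda_i$ | $\xi\,\lambda_i\,z$ |

The *value* of a program is the largest total that the token can earn. We consider only programs of finite value.

An *$(E,D,K)$-family* of a given type is a finite set of programs with width $E$, $D$ cells, reads of that type, and at most $K$ moves each. We require it to be shattered: for every subset there is a memory content, called a *witness*, under which exactly the programs in that subset have positive value.

**Lemma A.7.** *Suppose that there is a table $(E,D,K)$-family of size $V$, where $D,K\ge1$, $2\le E\le e$, and $d\ge16DKE^2$. Then*
$$\operatorname{vc}(d,e)\ge\frac{de\,V}{8DE}.$$

*Proof.* Fix one witness for every subset. Insert idle moves and reads with coefficient zero, so that every program reads all $D$ cells and has exactly $K$ moves before each read and after the last one. Replace $-\infty$ by a negative number of such large magnitude that no value at a witness changes.

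*Step 1: From a program to stages.* Assign one stage to each read and $E$ stages to each move. This gives $S=D+(D+1)KE\le3DKE$ stages. Consider sequences $0\le z_1\le\dots\le z_S<E$.

We can attach an arbitrary reward $c_s(z)$ to crossing the edge from $z$ to $z+1$ between stages $s$ and $s+1$. Indeed, the total reward between these stages is $\Phi_s(z_{s+1})-\Phi_s(z_s)$, where $\Phi_s(z)=\sum_{y<z}c_s(y)$.

For a move $(a,b)$, pay $a(z)$ at its first stage. Between its $l$-th and $(l+1)$-th stages, give the edge starting at $z=E-1-l$ the reward $b(z)-a(z)$. Give every other crossing the reward $-M$, and also pay $-M$ if $z_1\ne0$. The edges of a move open in decreasing order, so a sequence without penalty advances at most once per move. Such sequences correspond exactly to runs of the program.

For large $M$, the value at every witness $w$ is therefore
$$\max_{z_1\le\dots\le z_S}\Big(\sum_{s=1}^S\phi_s(z_s)+\sum_{i=1}^D\xi_i\,w_i(z_{s(i)})\Big).\tag{1}$$
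Here $s(i)$ is the stage of read $i$ and is the same for all programs. The functions $\phi_s$ and the coefficients $\xi_i$ depend only on the program.

*Step 2: Independent copies.* Number the lattice columns from $0$ and write them as $t=\tau E+z$ with $0\le z<E$. Let $R=\lfloor d/(2D)\rfloor$. For every $g\in[R]$ and $0\le\tau<\lfloor e/E\rfloor$, choose any of the fixed witnesses and call it $w^{g,\tau}$.

The list of every stage contains the functions $\tau$ and $\tau^2$ and the $E$ indicators of the values of $z$. The list of stage $s(i)$ also contains the $R$ functions $t\mapsto w_i^{g,\tau}(z)$, extended by zero to leftover columns. Lemma A.6 applies, since
$$1+S(E+3)+DR\le8DKE^2+d/2\le d.$$
Given a program and a pair $(g,\tau_0)$, choose the coefficients so that stage $s$ contributes $\phi_s(z)-M'(\tau-\tau_0)^2$ and stage $s(i)$ contributes $\xi_iw_i^{g,\tau}(z)$ in addition. There are finitely many programs and choices of witnesses. Hence a single large $M'$ forces $\tau=\tau_0$ at all stages in all cases.

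The resulting input does not depend on the choice of witnesses, and its elastic product equals (1) at $w^{g,\tau_0}$. Since the witnesses can be chosen independently, we have shattered $R\lfloor e/E\rfloor V\ge deV/(8DE)$ inputs. ∎

The next two lemmas convert product reads into table reads. Each loses only a constant factor in the number of programs per stored real number.

**Lemma A.8.** *Let $T\ge2$ be a power of two. A product $(T,D,K)$-family of size $V$ yields a point $(T,2T^2D,K)$-family of size $T^2V$.*

*Proof.* Take an independent memory $(\lambda_{i,\pi})_{i\in[D]}$ for every $\pi\in\mathbb F_T^2$. For each $i$, store the encoding of $(\lambda_{i,\pi})_\pi$ in the $i$-th block of $2T^2$ cells.

For each original program and each $\pi$, replace the read of cell $i$ with coefficient $\xi$ as follows. Number the recovery sets of $\pi$ in block $i$ by $\sigma=0,\dots,T-1$. Read every cell of set $\sigma$ at position $\sigma$, with coefficient $\xi\sigma$ times its sign from Lemma A.3. A token at $z$ earns $\xi z\lambda_{i,\pi}$ in total.

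The recovery sets are disjoint and no move intervenes, so these reads can be arranged in strictly increasing order. The new program has the value of the original program on memory $\pi$. The memories are independent, so the new set of programs is shattered. ∎

**Lemma A.9.** *A point $(T,D,T)$-family of size $V$ yields a table $(E,D,2E)$-family of size $EV/6$, where $E=6TD$.*

*Proof.* Take independent memories $\theta^\tau$ for $0\le\tau<TD$. Set
$$w_i(2Ti+2\tau+1)=\theta_i^\tau$$
and let all other table entries be zero. In particular, the tables vanish at even positions.

We simulate each program on each memory $\tau$. The original position $z$ is represented by $2z+o$. The offset $o$ starts at zero and is the same for all runs.

An original move is simulated by two moves. The first offers the original choices and earnings at position $2z+o$. The second forces an advance if the parity of the position differs from that of $o$, and forces a stay otherwise.

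A read of cell $i$ at position $\sigma$ with coefficient $\xi$ is simulated as follows. All moves in this list are forced and earn zero.

1. Advance the token until the offset is $o=2Ti+2\tau-2\sigma$.
2. Advance it if and only if it is at $2\sigma+o$.
3. Read table $i$ with coefficient $\xi$.
4. Advance it if and only if its position is even.

The token earns $\xi\theta_i^\tau\,\mathbb I\{z=\sigma\}$ and ends at $2z+o+1$, so the new offset is $o+1$. Step 1 is possible because the preceding offset is at most $2T(i-1)+2\tau+1$ and $\sigma\le T-1$.

All positions are below $2T+4TD\le E$. The number of moves is at most $2T+E+D\le2E$. The memories are independent, so the $TDV$ new programs are shattered. ∎

### A.4 Storing Digits

This section contains the main construction. Let $L\ge1$, $m=2^L$, and $T=m^2$. All programs have width $T$ and use product reads.

**Links.** Let $g$ be concave on $\{0,\dots,m-1\}$ with $g(0)=0$, and let $\delta\ge0$. The *link* $(g,\delta)$ consists of $m-1$ moves. In move $h$, staying earns zero and advancing from position $y$ earns
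$$g(h)-g(h-1)+\delta(y+1-h).$$
Suppose that the token enters at $z$ and advances in moves $h_1<\dots<h_r$. Its $i$-th advance earns $g(h_i)-g(h_i-1)+\delta(z+i-h_i)$. This expression is nonincreasing in $h_i$, so the choice $h_i=i$ is optimal. The best total for displacement $r$ is therefore
$$g(r)+\delta zr.\tag{2}$$

**Chains.** A *chain of order $\ell$* consists of reads of $2^\ell$ consecutive cells, separated by $2^\ell-1$ links. Each link must have $g(r)=-\beta r^2/2$ for some $\beta\ge2$. Multiplying all earnings by a number at least one gives another chain.

We write $G(z,r;\lambda)$ for the best total of chain $G$ on memory $\lambda$ when the token enters at $z$ and the links have displacements $r\in\{0,\dots,m-1\}^{2^\ell-1}$. We always assume $z+|r|<T$, where $|r|$ is the sum of the entries of $r$.

**Slots.** Let $\nu(k)$ be the exponent of the largest power of two that divides $k$. A *slot* of order $\ell$ is a pair $(k,j)$ with $k\in[2^\ell-1]$ and $j\in\{0,1\}^{\nu(k)}$. The number of slots is
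$$\sum_{\nu=0}^{\ell-1}2^{\ell-1-\nu}\,2^\nu=\ell\,2^{\ell-1}.$$
An *assignment* $\rho$ places a digit from $\{0,\dots,m-1\}$ in every slot. For $j\in\{0,1\}^\ell$, let $\rho_j$ be the vector whose $k$-th entry is $\rho(k,j_1\cdots j_{\nu(k)})$.

The following lemma states that $2^\ell$ cells can hold an entire assignment and still supply $2^\ell$ freely chosen slopes.

**Lemma A.10.** *For $0\le\ell\le L$ there are chains $G_j$ of order $\ell$, indexed by $j\in\{0,1\}^\ell$, with the following property. For every assignment $\rho$ and all slopes $y_j\in[-1,1]$, there are a memory $\lambda\in\mathbb R^{2^\ell}$ and constants $c_j$ such that, for all $j$, $z$, and $r$,*
$$
\begin{aligned}
G_j(z,r;\lambda)&=c_j+y_jz&&\text{if }r=\rho_j,\\
G_j(z,r;\lambda)&\le c_j+y_jz-2T&&\text{if }r\ne\rho_j.
\end{aligned}
$$

*Proof.* For $\ell=0$, use one read with coefficient $1$ and store the slope.

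Suppose that the chains $G_j$ of order $\ell<L$ are given. Put $C=200T$, $\alpha_0=1$, and $\alpha_1=1+1/(8T)$. For $\epsilon\in\{0,1\}$ and $\alpha=\alpha_\epsilon$, join two scaled copies of $G_j$ by a link so that
$$
\frac1C\,G_{j\epsilon}\big(z,(r',s,r'');(\lambda',\lambda'')\big)
=\alpha m\,G_j(z,r';\lambda')-\frac{s^2}2+(\alpha-1)ts+m\,G_j(t+s,r'';\lambda''),\tag{3}
$$
where $t=z+|r'|$. By (2), this defines a chain of order $\ell+1$.

*Choice of the memory.* Let an assignment $\rho$ of order $\ell+1$ and slopes $y_{j\epsilon}$ be given. Since $\nu(2^\ell+k)=\nu(k)$ for $0<k<2^\ell$, the assignment splits into assignments $\rho',\rho''$ of order $\ell$ and middle digits $n_j=\rho(2^\ell,j)$. They satisfy
$$\rho_{j\epsilon}=(\rho'_j,n_j,\rho''_j).$$
For every $j$, solve
$$\alpha_0u_j+v_j=y_{j0}/C,\qquad\alpha_1u_j+v_j=y_{j1}/C.\tag{4}$$
Then $|u_j|\le16T/C<1/8$ and $|v_j|\le(16T+1)/C<1/8$.

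Apply the induction hypothesis to $\rho'$ with slopes $(u_j-n_j)/m$, and to $\rho''$ with slopes $(v_j+n_j)/m$. All these slopes lie in $[-1,1]$. We obtain memories $\lambda',\lambda''$ and constants $c'_j,c''_j$.

*Verification.* Fix $j$ and $\epsilon$, and write $u,v,n,\alpha$ for $u_j,v_j,n_j,\alpha_\epsilon$. The right side of (3) is at most
$$\alpha mc'_j+mc''_j+H-2mT\,\mathbb I\{r'\ne\rho'_j\}-2mT\,\mathbb I\{r''\ne\rho''_j\},\tag{5}$$
with equality if both indicators vanish. Here
$$
\begin{aligned}
H&=\alpha(u-n)z-\frac{s^2}2+(\alpha-1)ts+(v+n)(t+s)\\
&=(\alpha u+v)z+(\alpha n+v)|r'|+\Big[\big((\alpha-1)t+v\big)(s-n)-\frac{(s-n)^2}2\Big]+\frac{n^2}2+vn .
\end{aligned}
$$
The second line follows by expanding and using $|r'|=t-z$. We examine its three nonconstant terms.

1. By (4), the first term equals $y_{j\epsilon}z/C$.
2. We have $|\alpha n+v|\le m$, and both $|r'|$ and $|\rho'_j|$ lie in $[0,T)$. If $r'\ne\rho'_j$, the second term thus exceeds its value at $\rho'_j$ by at most $mT$. Together with the penalty in (5), this leaves a loss of at least $mT$.
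3. We have $|(\alpha-1)t+v|\le1/4$. The square bracket is therefore zero for $s=n$ and at most $-1/4$ for every other integer $s$.

Define
$$c_{j\epsilon}=C\Big(\alpha mc'_j+mc''_j+(\alpha n+v)|\rho'_j|+\frac{n^2}2+vn\Big).$$
Then $G_{j\epsilon}$ equals $c_{j\epsilon}+y_{j\epsilon}z$ at the displacement vector $\rho_{j\epsilon}$. At every other displacement vector it is smaller by at least $C/4\ge2T$. ∎

**Lemma A.11.** *There is a product $(T,2m,T)$-family of size $mL^2/2$.*

*Proof.* Take the chains of order $L$ from Lemma A.10 and let them read the last $m$ cells. Index the first $m$ cells by $\{0,1\}^L$. For every slot $(k,j')$ and every $l\in[L]$, fix a string $j\in\{0,1\}^L$ that begins with $j'$ and form the following program.

1. Force the token to position $1$, earning $-1/2$.
2. Read cell $j$ with coefficient $1$.
3. Run $G_j$, with the function $g$ of its $k$-th link replaced by $g+\operatorname{bit}_l$.

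The modified function vanishes at zero. It is concave, because the second differences of $g$ are at most $-2$ and those of $\operatorname{bit}_l$ are at most $2$. The program has $1+(m-1)^2<T$ moves, so every displacement vector is feasible.

Given an assignment $\rho$, apply Lemma A.10 with all slopes zero. Store $-c_j$ in cell $j$ and $\lambda$ in the last $m$ cells. The displacement vector $\rho_j$ then earns
$$\operatorname{bit}_l\big(\rho(k,j')\big)-\tfrac12 ,$$
and every other vector earns at most $1/2-2T<0$. Hence the value is positive exactly when the selected bit is one. There are $mL/2$ slots, and each holds $L$ freely chosen bits. ∎

### A.5 Proof of the Lower Bound in Theorem 3.1

We prove three bounds. Their maximum has the order claimed in the theorem.

**Proof of $\operatorname{vc}(d,e)=\Omega(de\log e)$.** Let $R=\lfloor(d-2)/5\rfloor\ge1$. Apply Lemma A.6 with one stage whose list consists of $R$ groups of five functions. Group $g$ lists the coordinates of arbitrary vectors $a_t^g\in\mathbb R^5$, $t\in[e]$. For $y\in\mathcal Y_e$, put the coefficients $(1,y)$ on group $g$ and zero on the other groups. The elastic product is $\max_t(a_t^g)^{\mathsf T}(1,y)$. By Fact A.2, these $R|\mathcal Y_e|$ inputs are shattered.

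In particular, $\operatorname{vc}(d,e)=\Omega(de)$. This covers the next two bounds whenever $d$, respectively $\min\{d,e\}$, is below an absolute constant.

**Proof of $\operatorname{vc}(d,e)=\Omega(de\log d)$.** Let $k=\lfloor\sqrt{d/320}\rfloor\ge2$. For $y\in\mathcal Y_k$, consider a table program of width two with $k$ rounds. Round $h$ reads five new cells with coefficients $(1,y)$ and then offers a move with zero earnings. At position $0$, these cells hold the coordinates of $a_h-a_{h-1}$, where $a_0=0$. At position $1$ they hold zero.

The earnings telescope until the token advances, so the value is $\max_{h\in[k]}a_h^{\mathsf T}(1,y)$. Fact A.2 gives a table $(2,5k,k)$-family of size $\Omega(k\log k)$. Since $d\ge320k^2$, Lemma A.7 yields $\operatorname{vc}(d,e)=\Omega(de\log k)$.

**Proof of $\operatorname{vc}(d,e)=\Omega(de\log^2\min\{d,e\})$.** Let
$$L=\Big\lfloor\frac{\log\min\{d,e\}-21}{26}\Big\rfloor\ge1,\qquad m=2^L,\qquad T=m^2 .$$
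Lemmas A.11 and A.8 give a point $(T,D,T)$-family with $D=4m^5$ and size $DL^2/8$. Lemma A.9 converts it into a table $(E,D,2E)$-family with $E=24m^7$ and size $DEL^2/48$. We have
$$E\le32DE^3\le2^{21}m^{26}\le\min\{d,e\}.$$
Thus Lemma A.7 applies and gives $\operatorname{vc}(d,e)\ge deL^2/384$. ∎

### A.6 Proof of Theorem 3.3

Let $q$ be the largest power of two with $q^2\le n/32$. Put $h=\lceil3\log n\rceil$ and $K=3q^2+2q+h+1$. For large $n$ we have $q\ge2$ and $K\le n/4$.

For $0\le\tau<\lfloor n/4\rfloor$ and $\beta\in\{0,1\}^K$, choose a warping path $p(\tau,\beta)$ that meets row $2i$ only in column $2(i+\tau)+\beta_i$, for every $i\in[K]$. Such a path exists because these columns increase and horizontal steps can be made in the other rows. We use matrices whose only nonzero entries are
$$w_{2i,\,2(i+\tau)+1}=\theta_i^\tau .$$
With $\xi_i=x_{2i}$, the score of $p(\tau,\beta)$ is $\sum_i\beta_i\xi_i\theta_i^\tau$. Thus $\beta$ selects entries of $\theta^\tau$, and the input supplies their coefficients.

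*Weights.* For each $\tau$, choose arbitrary integers $0\le\lambda_\pi^\tau<2^q$, $\pi\in\mathbb F_q^2$. The vector $\theta^\tau$ consists of their encoding, their $q^2$ squares, and $2q+h+1$ entries equal to one.

*Inputs.* There is one input $x^\omega$ for each triple $\omega=(\tau,\pi,l)$ with $l\in[q]$. There are at most $n^3$ triples, so we can give them distinct addresses $a(\omega)\in\{0,1\}^h$. The coefficients of $x^\omega$ are:

- $2^{\sigma+1}$ times the signs of Lemma A.3 on the $\sigma$-th recovery set of $\pi$, for $\sigma=0,\dots,q-1$;
- $-1$ on the square with index $\pi$;
- $-2^0,\dots,-2^{2q-1}$ on the first $2q$ ones;
- $M(2a_i(\omega)-1)$, $i\in[h]$, on the next $h$ ones;
- $1-M\sum_ia_i(\omega)$ on the last one.

All other entries of $x^\omega$, except $x_1^\omega=1$, are zero.

*Paths.* The set $\mathcal Q$ contains one path $p(\tau,\beta)$ for each $\omega=(\tau,\pi,l)$ and each integer $0\le r<2^q$ with $\operatorname{bit}_l(r)=1$. Its vector $\beta$ selects exactly:

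- the recovery sets of $\pi$ indicated by the binary expansion of $r$;
- the square with index $\pi$;
- those of the first $2q$ ones indicated by the binary expansion of $r^2$;
- those of the next $h$ ones indicated by $a(\omega)$;
- the last one.

The set $\mathcal Q$ does not depend on the stored integers.

On input $x^\omega$, a path with a different address receives at most $1-M$ from the last $h+1$ entries. There are finitely many inputs, paths, and matrices, so one large $M$ makes all such scores negative. The path belonging to $\omega$ and $r$ has score
$$2r\lambda_\pi^\tau-(\lambda_\pi^\tau)^2-r^2+1=1-(r-\lambda_\pi^\tau)^2 .$$
This is positive exactly when $r=\lambda_\pi^\tau$. Hence $x^\omega$ is labeled positive if and only if $\operatorname{bit}_l(\lambda_\pi^\tau)=1$. These bits are arbitrary, and so
$$\operatorname{vc}(\mathcal Q)\ge\lfloor n/4\rfloor\,q^3=\Omega(n^{5/2}).\qquad∎$$

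### A.7 Proof of Proposition 3.4

Suppose that $x^1,\dots,x^N$ are shattered and $N\ge P$. For each $W$, choose optimal paths $p_k(W)\in\mathcal Q$ and put
$$Z(W)=\sum_{k=1}^NX^k_{p_k(W)} .$$
The entries of $Z(W)$ are integers in $[-NB,NB]$. Hence $Z$ takes at most $(3NB)^P$ values.

If $Z(W)=Z(W')$, then
$$\sum_k\langle W,X^k_{p_k(W')}\rangle=\sum_kW\otimes x^k .$$
Each term on the left is at most the corresponding term on the right, so corresponding terms are equal. On each fiber of $Z$, the $N$ elastic products are therefore fixed linear functions of $W$. Fact A.1 gives
$$2^N\le(3NB)^P(3N/P)^P .$$
Thus $N/P\le2\log(3N/P)+\log(PB)$, and $N=O(P\log(PB))$. ∎
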